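# Conditions for Zero Relaxation Gap in Joint Chance-Constrained AC Optimal Power Flow with Nonlinear Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint chance constraints in AC optimal power flow (OPF) are commonly handled by linearizing the response to forecast errors and iterating on constraint tightenings. We show that this iteration can cycle forever between infeasible dispatches, however small the errors are. For fixed participation factors, a fixed slack voltage and a prescribed voltage stability margin, we give a mixed-integer semidefinite relaxation of the sample-based problem with the full nonlinear response. Its new ingredient is one linear matrix inequality per sample. For errors within the Kantorovich solvability radius, a rank-one nominal block forces every sample block to have rank one. We prove that the relaxation is exact if the deterministic OPF keeps a positive definite dual certificate over a specified range of limits and prices, and the errors obey an explicit bound. These conditions allow meshed networks and do not depend on how many samples are drawn or discarded. They hold for all sufficiently small errors if the deterministic optimum satisfies the Lavaei–Low condition, has independent active constraints and exceeds the stability margin. In that regime, a corrected iteration also converges to the global optimal value.

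## I. Introduction

Chance-constrained optimal power flow (CCOPF) seeks the cheapest dispatch that respects all operating limits with high probability under renewable forecast errors. Brock *et al.* [1] show that, with a relative entropy ambiguity set, the distributionally robust joint chance constraint amounts to enforcing the limits in $k$ of $S$ historical samples. For linear network models this gives a mixed-integer program for which strong formulations are available [2], [3].

The AC model is harder, because each sample has its own nonlinear power flow. Following Roald and Andersson [4], the method of [1] linearizes the response to the errors, freezes the sensitivities, solves a semidefinite relaxation and repeats. No convergence guarantee is given, and the resulting dispatch need not satisfy the nonlinear constraints. Brust and Anitescu [5] give convergence conditions for a version with individual constraints and analytic tightenings. Convex restrictions [6] ensure nonlinear feasibility but not optimality, while moment methods [7] approximate chance constraints by polynomials of increasing degree.

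Without uncertainty, the semidefinite program (SDP) of Lavaei and Low [8] often finds the global optimum. The natural extension uses one matrix per scenario. However, these matrices do not appear in the cost, and they can meet their limits through fictitious losses. Existing work therefore adds penalties [9], [10], or assumes a radial network with restricted reverse flows [11]. Exactness of an SDP is stable under regular perturbations [12], but that theory does not resolve the difficulty: Section IV shows that the scenario-wise relaxation can fail for arbitrarily small errors.

We show how to transfer exactness from the deterministic problem to the chance-constrained one. Our contributions are as follows.

- We derive a linear matrix inequality (LMI) from a voltage stability margin. For errors within the Kantorovich radius, it bounds the rank defect of every sample block by that of the nominal block (Theorem 1).
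- We give explicit sufficient conditions, independent of $S$ and $k$, under which the resulting mixed-integer SDP is exact (Theorem 2). The proof shows that the tightening map, once corrected by a price term, has a fixed point and that this point is globally optimal.
- For small errors around a regular deterministic optimum with a positive definite dual matrix, we verify these conditions and give a convergent iteration with a single moment matrix (Theorem 3).
- We exhibit a three-bus network on which our relaxation is exact, the iteration of [1] cycles, and the scenario-wise SDP misses the entire cost of uncertainty (Proposition 1).

**Table I. Comparison with related methods for AC OPF under uncertainty**

| | Response to errors | Meshed networks | Global optimum of the nonlinear problem |
|---|---|---|---|
| [1], [5] | linearized | ✓ | ✗ |
| [4] | linearized or simulated | ✓ | ✗ |
| [6] | nonlinear | ✓ | ✗ |
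| [9] | piecewise affine | ✓ | ✗ |
| [11] | nonlinear | ✗ | under conditions |
| this work | nonlinear | ✓ | under conditions |

Section II develops the relaxation for general quadratic systems. Section III applies it to CCOPF and corrects the fixed-point algorithm. Section IV treats the example, and Section V concludes. The remaining proofs are in the Appendix.

**Notation:** We write $[S]=\{1,\dots,S\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\sigma_{\min}$ is the smallest singular value. Vector inequalities are componentwise. For a random vector $X$, let $\|X\|_E=(\mathbb E\|X\|^2)^{1/2}$.

## II. Semidefinite Programming Approach

Let $x\in\mathbb R^N$ be the nominal state, and let $p,e,h,F$ be polynomial maps of degree at most two. The cost is $c(x)=\varphi(p(x))$, with $\varphi$ convex and quadratic. The equalities are $e(x)=0$, and $h$ describes $m$ limits. The map $F:\mathbb R^N\to\mathbb R^N$ collects the controlled quantities. An error $\xi$ moves the state to a point $y$, which is secure if
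$$F(y)=F(x)+D\xi,\qquad h(y)+L\xi\le0.$$
Here $D$ and $L$ are fixed matrices.

The Jacobian of $F$ has the form $J(x)=J(0)+B(x,\cdot)$, with $B$ symmetric and bilinear. Fix $\beta>0$ such that $\|B(a,a')\|\le\beta\|a\|\|a'\|$. For a stability margin $s>0$, the admissible states are
$$\mathcal X=\{x\mid e(x)=0,\ \sigma_{\min}(J(x))\ge s\}.$$

**Assumption 1.** The errors lie in a set $\Xi$ on which $\|D\xi\|\le\rho s^2/(2\beta)$, for some $\rho\in[0,1)$.

The number $s^2/(2\beta)$ is the Kantorovich solvability radius. We define
$$q=\sqrt{1-\rho},\qquad R=\frac{s(1-q)}{\beta},\qquad \mu=\frac{s(1+q)}2,\qquad \chi=q^{-3}-1 .$$
Assumption 1 then reads $\|D\xi\|\le\mu R$. The following fact is classical.

**Lemma 1.** *Under Assumption 1, for $x\in\mathcal X$ and $\xi\in\Xi$, the equation $F(y)=F(x)+D\xi$ has exactly one solution $y=u(x,\xi)$ with $\|y-x\|<s/\beta$. It is continuous in $(x,\xi)$ and satisfies $\|u(x,\xi)-x\|\le R$.*

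Given samples $\xi^1,\dots,\xi^S\in\Xi$ and $k\in[S]$, the reformulation of [1], without linearization, is
$$\min_{x\in\mathcal X}\ c(x)\quad\text{s.t.}\quad h(u(x,\xi^j))+L\xi^j\le0\ \text{ for at least $k$ indices } j.\tag{1}$$

### A. The relaxation

Write $\Delta=u(x,\xi)-x$, $v=x+\Delta/2$ and $b=D\xi$. Quadratic maps satisfy the midpoint identity $F(x+\Delta)-F(x)=J(v)\Delta$; see [13]. Moreover, $\sigma_{\min}(J(v))\ge s-\beta R/2=\mu$. Since $J(v)\zeta-\tau b=J(v)(\zeta-\tau\Delta)$, we obtain the *secant inequality*
$$\|J(v)\zeta-\tau b\|^2\ge\mu^2\|\zeta-\tau\Delta\|^2,\qquad\forall\zeta\in\mathbb R^N,\ \tau\in\mathbb R.\tag{2}$$
Equivalently,
$$\Gamma(x,\Delta;b):=\begin{bmatrix}J(v)^TJ(v)-\mu^2I&\mu^2\Delta-J(v)^Tb\\ \mu^2\Delta^T-b^TJ(v)&\|b\|^2-\mu^2\|\Delta\|^2\end{bmatrix}\succeq0 .$$
Every entry of $\Gamma$ has degree at most two in $(x,\Delta)$. The whole family (2) therefore becomes one LMI in the usual lifted variables.

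For each $j$, introduce a positive semidefinite matrix indexed by $(1,x,\Delta^j)$ with leading entry one. These *sample blocks* share the submatrix indexed by $(1,x)$, which we call the *nominal block*. Each block is the second-moment matrix of some random vector $(1,x,\Delta^j)$. We therefore write $\mathbb E$ for the linear functional it defines on quadratic polynomials. A block has rank one exactly when its covariance vanishes.

The proposed mixed-integer SDP is
$$
\begin{aligned}
\min\ \ &\varphi(\mathbb E\,p(x))&&\text{(3a)}\\
\text{s.t.}\ \ &\mathbb E\,e(x)=0,\qquad \mathbb E\,J(x)^TJ(x)\succeq s^2I,&&\text{(3b)}\\
&\mathbb E[F(x+\Delta^j)-F(x)]=D\xi^j,\quad\forall j\in[S],&&\text{(3c)}\\
&\mathbb E\,\Gamma(x,\Delta^j;D\xi^j)\succeq0,\quad\forall j\in[S],&&\text{(3d)}\\
&z_j=0\ \Rightarrow\ \mathbb E\,h(x+\Delta^j)+L\xi^j\le0,\quad\forall j\in[S],&&\text{(3e)}\\
&z\in\{0,1\}^S,\qquad \textstyle\sum_jz_j\le S-k.&&\text{(3f)}
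\end{aligned}
$$
Each sample contributes matrix constraints of orders $2N+1$ and $N+1$. The stability LMI in (3b) is of the kind used in [14]. Constraint (3d) is the new ingredient.

**Theorem 1.** *Under Assumption 1, problem (3) is a relaxation of (1), and each of its feasible points satisfies*
$$\operatorname{Tr}\operatorname{Cov}(\Delta^j)\le(q^{-1}-1)^2\operatorname{Tr}\operatorname{Cov}(x),\qquad\forall j\in[S].\tag{4}$$
*If an optimal solution has a rank-one nominal block, then all its sample blocks have rank one and represent the true responses. In that case $\mathbb Ex$ is a global optimum of (1).*

### B. Exactness

We next give conditions under which the nominal block has rank one. They concern the deterministic problem with tightenings $t$ and price adjustments $w$:
$$\min_x\ c(x)+w^TF(x)\quad\text{s.t.}\quad e(x)=0,\quad h(x)+t\le0.\tag{5}$$
The *dual matrix* of a Karush–Kuhn–Tucker (KKT) triple $(\hat x,\nu,\lambda)$ of (5) is the constant Hessian
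$$A=\nabla^2\big[\nabla\varphi(p(\hat x))^Tp+w^TF+\nu^Te+\lambda^Th\big].$$
The condition $A\succ0$ is the standard certificate that the SDP relaxation of (5) is exact.

Wherever $J$ is nonsingular, define the sensitivity and curvature of limit $i$ by
$$g_i(x)=J(x)^{-T}\nabla h_i(x),\qquad H_i(x)=\nabla^2h_i-\sum_l g_i(x)_l\nabla^2F_l .$$
The exact uncertainty margin and the change in sensitivity are
$$\psi(x,\xi)=h(u(x,\xi))+L\xi-h(x),\qquad \pi_i(x,\xi)=g_i(u(x,\xi))-g_i(x).$$
Fix $\gamma>0$ and $\kappa\ge0$. We call a KKT triple of (5) *certified* if
$$\hat x\in\mathcal X,\qquad A\succeq\gamma I,\qquad\sum_i\lambda_i\|H_i(\hat x)\|\le\kappa .$$

**Assumption 2.** There is a compact box $\mathcal T\subset\mathbb R^m$ with the following property. For all $t\in\mathcal T$ and $\|w\|\le\kappa(q^{-1}-1)/\beta$, problem (5) has a certified triple, bounded uniformly in $(t,w)$, such that $\psi(\hat x,\xi)\in\mathcal T$ for all $\xi\in\Xi$.

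Thus the deterministic relaxation must remain exact over the range of tightenings and prices that the errors can induce. The active set may change within this range.

**Definition 1.** Let $T\subseteq[S]$ be nonempty. A *corrected fixed point* for $T$ consists of a pair $(t,w)$, a certified triple $(\hat x,\nu,\lambda)$ of (5), and numbers $\lambda_i^j\ge0$ such that, for all $i\in[m]$ and $j\in T$,
$$
\begin{gathered}
t_i=\max_{j\in T}\psi_i(\hat x,\xi^j),\qquad w=\sum_{i}\sum_{j\in T}\lambda_i^j\pi_i(\hat x,\xi^j),\\
\sum_{j\in T}\lambda^j_i=\lambda_i,\qquad\lambda_i^j\big(t_i-\psi_i(\hat x,\xi^j)\big)=0 .
\end{gathered}\tag{6}
$$

The iterations of [1], [4] update $t$ and keep $w=0$. The term $w$ charges the dispatch for its effect on the margins, much like the gradient corrections of modifier adaptation [15]. Our main result is the following.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that*
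$$\kappa\big[(1-\rho)^{-3/2}-1\big]<\gamma.\tag{7}$$
*Then, for every $S$ and all samples in $\Xi$:*

1. *Every nonempty $T\subseteq[S]$ has a corrected fixed point. Its state $\hat x$ is the unique global minimizer of $c$ over the states in $\mathcal X$ that are secure in all samples of $T$.*
2. *For every $k\in[S]$, problems (1) and (3) attain the same optimal value. Every optimal solution of (3) has rank-one blocks and yields a global optimum of (1).*

For $k=S$, the theorem solves the nonlinear scenario problem by a single SDP with no integer variables.

**Remark 1.** For general quadratic systems, the constant in (7) cannot be improved as a criterion for the optimality of corrected fixed points. Take $F(x)=(x_1^2/2,x_2)$, $s=\beta=1$, $L=0$, one sample with $D\xi=(-\rho/2,0)$, and
$$h=x_1-Mx_2,\qquad c=Mx_2+\frac\gamma2\Big(x_2-\frac qM\Big)^2-\frac{x_1-1}{q}+\frac{\gamma+1-q^{-1}}2(x_1-1)^2 .$$
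Then $\hat x=(1,q/M)$ is a corrected fixed point with $\lambda=\kappa=1$ and $A=\gamma I$. Consider the feasible curve $x_2=\sqrt{x_1^2-\rho}/M$, $x_1\ge1$. At $\hat x$, the cost along it has first derivative zero and second derivative $\gamma-\chi+\gamma/(Mq)^2$. If $\gamma<\kappa\chi$ and $M$ is large, $\hat x$ is not even a local minimum.

Exactness also makes the relative entropy guarantee apply to the nonlinear system.

**Corollary 1.** *Under the hypotheses of Theorem 2, let the samples be i.i.d. from any distribution $\mathbb P_0$ on $\Xi$. Fix $0<\alpha<\epsilon<1$, and set*
$$k=\lceil(1-\alpha)S\rceil,\qquad r=\alpha\log\frac\alpha\epsilon+(1-\alpha)\log\frac{1-\alpha}{1-\epsilon}.$$
*With probability at least $1-e^{-rS+O(\log S)}$, every optimal state $\hat x$ of (3) satisfies $\mathbb P_0[h(u(\hat x,\xi))+L\xi\le0]\ge1-\epsilon$.*

## III. Chance-Constrained Optimal Power Flow

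### A. Formulation

Consider an $n$-bus network with fixed slack voltage. Let $x\in\mathbb R^{2n-2}$ contain the real and imaginary parts of the other voltages. The data of Section II are as follows.

- $F$ lists the active injections at PV and PQ buses, the reactive injections at PQ buses, and the squared voltage magnitudes at PV buses.
- $D\xi$ has active entries $\xi_l-\Omega_l\sum_{l'}\xi_{l'}$, where $\Omega$ contains the fixed participation factors. Its reactive entries are proportional to $\xi_l$, and its voltage entries vanish.
- $e$ imposes power balance at buses without generators. This balance is preserved by the response.
- $h(y)+L\xi\le0$ collects the generator, voltage and active flow limits, and $p$ gives the active generation.

This is the response model of [1], with the slack voltage fixed and the nonsingularity of the Jacobian quantified by $s$. To impose the limits at the forecast as well, one adds the sample $\xi=0$ and never discards it.

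The Lavaei–Low condition [8] requires the $2n\times2n$ dual matrix to be positive semidefinite with a two-dimensional kernel. That kernel is spanned by the optimal voltage vector and its rotation by $90^\circ$, so none of its nonzero elements vanishes at the slack bus. Deleting the two slack coordinates therefore gives $A\succ0$.

**Remark 2.** Linear changes of coordinates allow any inner-product norms on states and controls. This can keep $\beta$ and $s$ from deteriorating with network size.

For example, consider a DC grid with grounded conductance matrix $G$ and voltages $\mathbf 1+x$, so that $F(x)=(\mathbf 1+x)\odot Gx$. Use the norms $\|a\|_G=(a^TGa)^{1/2}$ on states and $\|b\|_{G^{-1}}$ on controls. If $\bar r$ is the largest effective resistance to the slack bus, then $\|a\|_\infty\le\sqrt{\bar r}\|a\|_G$. Hence $\|a\odot a'\|_G\le2\sqrt{\bar r}\|a\|_G\|a'\|_G$, and by duality one may take $\beta=4\sqrt{\bar r}$. Since $J(0)=G$ is an isometry, $\sigma_{\min}(J(x))\ge1-4\sqrt{\bar r\,x^TGx}$, where $x^TGx$ is the total loss.

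### B. Corrected fixed-point algorithm

The proof of Theorem 2 rests on the following expansion of the margins. It holds globally, and it holds for the lifted variables.

**Lemma 2.** *Under Assumption 1, let $\bar x\in\mathcal X$ and $\xi\in\Xi$. Then*
$$\|\pi_i(\bar x,\xi)\|\le(q^{-1}-1)\|H_i(\bar x)\|/\beta.\tag{8}$$
*If the moments of $(x,\Delta)$ satisfy (3c) and (3d) for $\xi$, then*
$$\Big|\mathbb E\big[h_i(x+\Delta)+(L\xi)_i-h_i(x)\big]-\psi_i(\bar x,\xi)-\pi_i(\bar x,\xi)^T\mathbb E[F(x)-F(\bar x)]\Big|\le\frac\chi2\|H_i(\bar x)\|\,\|x-\bar x\|_E^2 .\tag{9}$$

Define the quadratic polynomial
$$\tilde\psi_i(x;\bar x,\xi)=\psi_i(\bar x,\xi)+\pi_i(\bar x,\xi)^T[F(x)-F(\bar x)]-\frac\chi2\|H_i(\bar x)\|\,\|x-\bar x\|^2 .$$
Applying (9) to a true state and its response gives
$$0\le\psi_i(x,\xi)-\tilde\psi_i(x;\bar x,\xi)\le\chi\|H_i(\bar x)\|\,\|x-\bar x\|^2,\qquad\forall x\in\mathcal X.\tag{10}$$
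Thus $\tilde\psi$ supplies valid cuts that are linear in the nominal block. They resemble the quadratic underestimators of [16], and we accumulate them as in outer approximation [17]. Like the subproblems of [1], the resulting subproblems have only one moment matrix.

**Algorithm 1 (corrected iteration).**

1. Let $x_0$ solve the deterministic OPF.
2. For $\ell=1,2,\dots$, minimize (3a) over the nominal block and $z$, subject to (3b), (3f) and
$$z_j=0\ \Rightarrow\ \mathbb E\big[h(x)+\tilde\psi(x;x_{\ell'},\xi^j)\big]\le0,\qquad\forall j\in[S],\ \ell'<\ell .$$
3. Set $x_\ell=\mathbb Ex$ and $\delta_\ell=\min_{\ell'<\ell}\|x_\ell-x_{\ell'}\|$. Stop when $\delta_\ell$ is below a chosen tolerance.

**Theorem 3.** *Suppose that (5) with $(t,w)=(0,0)$ has a KKT point $x_0$ with $A\succ0$ and $\sigma_{\min}(J(x_0))>s$. Suppose also that the gradients of the equalities and active inequalities are linearly independent at $x_0$.*

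*Then there are $\sigma_0,C>0$, independent of $S$, $k$ and the samples, such that the following holds for $\Xi=\{\|\xi\|\le\sigma\}$ with $\sigma\le\sigma_0$ and $\rho=2\beta\|D\|\sigma/s^2$.*

1. *The hypotheses of Theorem 2 are satisfied, so (3) is exact.*
2. *Every subproblem of Algorithm 1 attains its minimum, and only at rank-one matrices. Each $x_\ell$ lies in $\mathcal X$. For $\ell\ge1$, it satisfies the nonlinear limits in at least $k$ samples up to $C\sigma\delta_\ell^2$, and*
$$0\le c^*-c(x_\ell)\le C\sigma\delta_\ell^2,$$
*where $c^*$ is the optimal value of (1).*
3. *We have $\delta_1\le C\sigma$. If the iteration is continued indefinitely, then $\delta_\ell\to0$ and every limit point is a global optimum of (1).*

In particular, the first iterate is accurate to $O(\sigma^3)$ in both cost and feasibility.

## IV. Demonstration on a Three-Bus Network

Connect a slack bus at voltage $1$ to two PQ buses by lines of unit resistance. Bus $a\in\{1,2\}$ has voltage $V_a=x_a+\mathrm jx_a'$ and injections
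$$P_a=|V_a|^2-x_a,\qquad Q_a=-x_a' .$$
The active injections are dispatchable, with $Q_a=0$ and $|V_a|^2\le1.21$. Errors affect only $P_1$ and $P_2$, and the slack bus balances them.

Energy costs $1$ at the slack bus and $1/2$ elsewhere. Hence $c=\sum_a(1-x_a+P_a/2)$, which decreases in $x_a$ for $x_a<3/2$. The deterministic optimum has $V_a=1.1$ and $P_a=0.11$. We take $\beta=2$, $s=0.8$ and $\Xi=\{\|\xi\|\le0.04\}$, so that $\rho=1/4$. The errors may thus reach $36\%$ of a nominal injection.

**Proposition 1.** *On this network, (3) is exact for all $S$, $k$ and samples in $\Xi$. Now take $\xi^1=(\sigma,0)$, $\xi^2=(0,\sigma)$ and $k=1$, with any $0<\sigma\le0.04$.*

1. *The fixed-point iteration of [1] alternates between two dispatches. Each violates a true voltage limit in both samples.*
2. *Without (3d), the optimal value of (3) is at most the deterministic cost. The optimal value of (1) exceeds that cost by at least $\sigma/3$.*

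*Proof.* Choose $\mathcal T=[-0.08,0.08]^2$, $\kappa=1$ and $\gamma=1.2$. The price radius in Assumption 2 is below $0.08$. Let $w_a$ be the price on $P_a$. Problem (5) has a KKT point with $x_a'=0$, $x_a=\sqrt{1.21-t_a}\in[1.05,1.15]$, and
$$\lambda_a=\frac{3/2-x_a-w_a(2x_a-1)}{2x_a}\in(0,0.26],\qquad\|H_a\|=\frac2{2x_a-1}\le1.82 .$$
Prices on $Q_a$ are absorbed by $\nu$. The dual matrix has diagonal blocks $\frac{3/2+w_a}{x_a}I\succeq1.2I$, and $\sigma_{\min}(J)=1$. The triple is therefore certified.

The response $y_a$ is real and satisfies $(y_a-x_a)(y_a+x_a-1)=\xi_a$. Since $R<0.06$, the second factor exceeds one. It follows that $|\psi_a|=|\xi_a+y_a-x_a|\le0.08$. Finally, $\kappa\chi<0.54<\gamma$, so Theorem 2 applies.

For part 1, on the high-voltage branch we have
$$|V_a|^2=f(P_a),\qquad f(P)=P+\tfrac12\big(1+\sqrt{1+4P}\big).$$
This function is increasing and strictly concave, with $f'(0.11)=11/6$. Retaining sample $a$ in the linearized subproblem tightens limit $a$ by $\sigma f'(P_a)$, evaluated at the previous iterate, and leaves the other limit unchanged.

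After the first step, one bus has $|V|^2=1.21-11\sigma/6$ and the other has $|V|^2=1.21$. The first bus now has the larger sensitivity. The next step therefore exchanges their roles, and this repeats forever.

The bus at its limit violates that limit in its own sample. At the other bus, strict concavity gives $1.21-11\sigma/6>f(0.11-\sigma)$. Hence $P+\sigma>0.11$, and that sample is violated as well.

For part 2, fix $x$ at the deterministic optimum. In sample $a$, give the voltage at bus $a$ mean $1.1-\sigma$ and second moment $1.21$, and leave the other voltage unchanged. These moments satisfy every constraint of (3) except (3d).

In (1), both buses need $x_a\le1.1$. The bus whose sample is retained needs $x_a\le1.1-\sigma/1.2$, since $dP_a/dx_a\le1.2$. This raises the cost by at least $0.4\sigma/1.2=\sigma/3$. ∎

## V. Conclusion

One additional LMI per sample extends semidefinite certificates of global optimality to joint chance constraints with nonlinear AC response. It provides two kinds of guarantee.

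1. **Certification.** Throughout the Kantorovich radius, a rank test on the nominal block certifies global optimality.
2. **Exactness.** Under Assumption 2 and condition (7), this test succeeds for every sample size and every number of discarded samples.

The conditions are sufficient and may be conservative. We have not evaluated them numerically on large benchmark systems, and the binary variables of the chance constraint remain. Optimized participation factors, line outages and PV–PQ switching are outside the model.

## Appendix

### A. Proof of Lemma 1

Put $b=D\xi$. The equation is equivalent to
$$\Delta=J(x)^{-1}\big[b-\tfrac12B(\Delta,\Delta)\big].$$
The right side maps the ball of radius $R$ into itself, because $(\mu R+\beta R^2/2)/s=R$. Its Lipschitz constant there is at most $\beta R/s=1-q<1$. The uniform contraction principle gives existence and continuity.

If $\Delta$ and $\Delta'$ are solutions of norm less than $s/\beta$, the midpoint identity gives $J(x+(\Delta+\Delta')/2)(\Delta-\Delta')=0$. This Jacobian differs from $J(x)$ by less than $s$ in norm, so it is nonsingular. Hence $\Delta=\Delta'$. ∎

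### B. Proof of Theorem 1

**Lemma 3.** *Under Assumption 1, let the moments of $(x,\Delta)$ satisfy (3c) and (3d) for $\xi\in\Xi$. Let $(\bar x,\bar\Delta)$ be either (a) a point $\bar x\in\mathcal X$ with $\bar\Delta=u(\bar x,\xi)-\bar x$, or (b) the mean of $(x,\Delta)$. Then*
$$\|\Delta\|_E\le R,\qquad\|\Delta-\bar\Delta\|_E\le(q^{-1}-1)\|x-\bar x\|_E .$$

*Proof.* Constraint (3d) says that (2) holds in expectation for every constant $(\zeta,\tau)$. The choice $(0,1)$ gives $\|\Delta\|_E\le\|b\|/\mu\le R$.

Put $\bar v=\bar x+\bar\Delta/2$. The choice $(\bar\Delta,1)$ gives
$$\mu^2\|\Delta-\bar\Delta\|_E^2\le\mathbb E\big\|B(v-\bar v,\bar\Delta)+J(\bar v)\bar\Delta-b\big\|^2.\tag{11}$$
In case (a), $J(\bar v)\bar\Delta=b$, so the right side is at most $\beta^2R^2\|v-\bar v\|_E^2$.

In case (b), the term $B(v-\bar v,\bar\Delta)$ has mean zero. By (3c) and the midpoint identity,
$$b=\mathbb E\,J(v)\Delta=J(\bar v)\bar\Delta+\mathbb E\,B(v-\bar v,\Delta-\bar\Delta).$$
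The Cauchy–Schwarz inequality then bounds the right side of (11) by
$$\beta^2\|v-\bar v\|_E^2\big(\|\bar\Delta\|^2+\|\Delta-\bar\Delta\|_E^2\big)=\beta^2\|v-\bar v\|_E^2\|\Delta\|_E^2\le\beta^2R^2\|v-\bar v\|_E^2 .$$

In both cases,
$$\mu\|\Delta-\bar\Delta\|_E\le\beta R\big(\|x-\bar x\|_E+\tfrac12\|\Delta-\bar\Delta\|_E\big).$$
The claim follows from $\beta R=s(1-q)$ and $\mu-\beta R/2=sq$. ∎

We now prove the theorem. By (2), a feasible point of (1), together with its true responses, gives a feasible point of (3) with the same cost. Inequality (4) is case (b) of Lemma 3.

If the nominal block has rank one, then $x$ is constant, and (3b) gives $x\in\mathcal X$. By (4), every $\Delta^j$ is constant. It solves the response equation by (3c) and has norm at most $R<s/\beta$. Lemma 1 gives $x+\Delta^j=u(x,\xi^j)$. Thus $x$ is feasible for (1) and attains the relaxed optimal value. ∎

### C. Proof of Lemma 2

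If $J(y_0)$ is nonsingular, the quadratic function $h_i-g_i(y_0)^TF$ has zero gradient at $y_0$ and Hessian $H_i(y_0)$. Therefore, for all $y$,
$$h_i(y)-h_i(y_0)=g_i(y_0)^T[F(y)-F(y_0)]+\tfrac12(y-y_0)^TH_i(y_0)(y-y_0).\tag{12}$$
Put $\bar y=u(\bar x,\xi)$, $K=\|H_i(\bar x)\|$ and $\pi_i=\pi_i(\bar x,\xi)$. Differentiating (12), with $y_0=\bar x$, at $y=\bar y$ gives
$$J(\bar y)^T\pi_i=H_i(\bar x)(\bar y-\bar x).$$
Since $\sigma_{\min}(J(\bar y))\ge s-\beta R=sq$, we get $\|\pi_i\|\le KR/(sq)$, which is (8). Also $H_i(\bar y)-H_i(\bar x)=-\nabla^2(\pi_i^TF)$, which has norm at most $\beta\|\pi_i\|$. Hence
$$\|H_i(\bar y)-H_i(\bar x)\|\le(q^{-1}-1)K,\qquad\|H_i(\bar y)\|\le K/q.\tag{13}$$

Let $y=x+\Delta$, $a=x-\bar x$ and $a'=y-\bar y$. Apply (12) to $(y,\bar y)$ and to $(x,\bar x)$, subtract, and take expectations. By (3c), $\mathbb EF(y)-F(\bar y)=\mathbb EF(x)-F(\bar x)$. The expression inside the absolute value in (9) therefore equals
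$$\tfrac12\mathbb E\big[(a'-a)^TH_i(\bar y)(a'+a)\big]+\tfrac12\mathbb E\big[a^T\big(H_i(\bar y)-H_i(\bar x)\big)a\big].$$
Case (a) of Lemma 3 gives $\|a'-a\|_E\le(q^{-1}-1)\|a\|_E$, and hence $\|a'+a\|_E\le(q^{-1}+1)\|a\|_E$. With (13), the absolute value is at most
$$\frac K2\big[q^{-1}(q^{-2}-1)+q^{-1}-1\big]\|a\|_E^2=\frac{\chi K}2\|a\|_E^2 .\qquad∎$$

### D. Proof of Theorem 2

We state the existence argument in a form that also applies to Algorithm 1.

**Lemma 4.** *Let $\mathcal K=\mathcal T\times\{\|w\|\le\omega\}$, with $\mathcal T$ a compact box. For $(t,w)\in\mathcal K$, let $Z(t,w)$ be a nonempty convex set of KKT triples of (5) that share one state $\hat x\in\mathcal X$, and suppose that $Z$ has compact graph. Let $\psi^a$ and $\pi_i^a$ be continuous on $\mathcal X$, where $a$ ranges over a finite nonempty set. Suppose that all these triples satisfy*
$$\psi^a(\hat x)\in\mathcal T\ \ \forall a,\qquad\sum_i\lambda_i\max_a\|\pi_i^a(\hat x)\|\le\omega .$$
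*Then system (6), with $\psi^a,\pi^a_i$ in place of $\psi(\cdot,\xi^j),\pi_i(\cdot,\xi^j)$, has a solution with $(t,w)\in\mathcal K$ and a triple in $Z(t,w)$.*

*Proof.* Map $(t,w)$ to the set of pairs $(t',w')$ given by
$$t_i'=\max_a\psi_i^a(\hat x),\qquad w'=\sum_{i,a}\lambda_i^a\pi_i^a(\hat x).$$
Here the triple ranges over $Z(t,w)$, and the weights satisfy $\lambda_i^a\ge0$, $\sum_a\lambda_i^a=\lambda_i$ and $\lambda_i^a(t_i'-\psi_i^a(\hat x))=0$.

This set is nonempty. It lies in $\mathcal K$, because a box is closed under componentwise maxima and $\|w'\|\le\omega$. It is convex, because $\hat x$ and $t'$ are fixed and $w'$ is a linear image of a convex set of weights. The graph is closed, because the triples and weights range over compact sets and all defining conditions are closed. Kakutani's fixed-point theorem completes the proof. ∎

Let $(\hat x,\nu,\lambda)$ be a certified triple of (5). The quadratic function that defines $A$ is stationary at $\hat x$. Convexity of $\varphi$ and complementary slackness therefore give, for all moments with $\mathbb Ee(x)=0$,
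$$\varphi(\mathbb Ep(x))+w^T\mathbb E[F(x)-F(\hat x)]+\lambda^T(\mathbb Eh(x)+t)\ge c(\hat x)+\frac\gamma2\|x-\hat x\|_E^2 .\tag{14}$$
Taking $x$ constant shows that $\hat x$ is the unique minimizer of (5).

Let $Z(t,w)$ consist of the certified triples that obey the uniform norm bound of Assumption 2. They share one state, and the conditions on their multipliers are convex. The graph of $Z$ is closed and bounded. By (8), Lemma 4 applies with $\omega=\kappa(q^{-1}-1)/\beta$. Hence every nonempty $T$ has a corrected fixed point.

Take any corrected fixed point for $T$. Its state is secure in every sample of $T$, because $h(\hat x)+\psi(\hat x,\xi^j)\le h(\hat x)+t\le0$.

Now take any moments satisfying (3b)–(3d). Multiply the lower bound in (9), centered at $\hat x$, by $\lambda_i^j$, and sum over $i\in[m]$ and $j\in T$. Using (6), we obtain
$$\sum_{i,j}\lambda_i^j\big[\mathbb Eh_i(x+\Delta^j)+(L\xi^j)_i\big]\ge\lambda^T(\mathbb Eh(x)+t)+w^T\mathbb E[F(x)-F(\hat x)]-\frac{\kappa\chi}2\|x-\hat x\|_E^2 .$$
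Combining this with (14) yields
$$\varphi(\mathbb Ep(x))+\sum_{i,j}\lambda_i^j\big[\mathbb Eh_i(x+\Delta^j)+(L\xi^j)_i\big]\ge c(\hat x)+\frac{\gamma-\kappa\chi}2\|x-\hat x\|_E^2 .\tag{15}$$

If the limits in (3e) hold for all $j\in T$, the sum on the left is nonpositive. By (7), the relaxed cost is then at least $c(\hat x)$, with equality only if $x$ is constant and equal to $\hat x$. The point $\hat x$ with its true responses attains this cost. Since every secure state gives feasible moments, part 1 follows.

Finally, each $z$ allowed by (3f) determines a nonempty set $T=\{j\mid z_j=0\}$. Minimizing over these finitely many sets and applying Theorem 1 proves part 2. ∎

### E. Proof of Theorem 3

We use Robinson's theorem [18]: under linear independence and the strong second-order sufficient condition, a KKT triple extends to a Lipschitz function of smooth perturbation parameters. The second-order condition holds here, because the Hessian of the Lagrangian is $A$ plus a positive semidefinite term from $\varphi$.

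Thus, on a fixed compact neighborhood of $(t,w)=(0,0)$, problem (5) has a Lipschitz family of triples. After shrinking the neighborhood, these are certified with fixed constants $\gamma$ and $\kappa$. Their states form a compact set $U\subset\mathcal X$. Below, implied constants depend only on $U$, the bound on these multipliers, and the network data.

*Part 1.* The quantities $\rho$, $R$, $q^{-1}-1$ and $\chi$ are $O(\sigma)$, and so is $\psi$ on $U\times\Xi$. For small $\sigma$, Assumptions 1 and 2 therefore hold with a box $\mathcal T$ of size $O(\sigma)$, and so does (7).

*Part 2.* Suppose inductively that $x_0,\dots,x_{\ell-1}\in U$, and fix a retained set $T$. Index the polynomials $\tilde\psi(\cdot;x_{\ell'},\xi^j)$, with $\ell'<\ell$ and $j\in T$, by $a$. By (8), all their coefficients are $O(\sigma)$. Hence $\tilde\psi^a$ and $\pi_i^a:=J^{-T}\nabla\tilde\psi_i^a$ are $O(\sigma)$ on $U$.

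Apply Lemma 4 to the Lipschitz family, with a box and a ball of size $O(\sigma)$. This gives $\hat x\in U$ with $\|\hat x-x_0\|=O(\sigma)$, and weights such that $J(\hat x)^Tw=\sum_{i,a}\lambda_i^a\nabla\tilde\psi_i^a(\hat x)$. The point $\hat x$ satisfies all the cuts, with complementary slackness. Moreover, the quadratic function
$$\nabla\varphi(p(\hat x))^Tp+\nu^Te+\sum_{i,a}\lambda_i^a\big(h_i+\tilde\psi_i^a\big)$$
is stationary at $\hat x$. Since $\sum_{i,a}\lambda_i^a=\sum_i\lambda_i$ is bounded regardless of the number of cuts, its Hessian satisfies
$$A-\nabla^2(w^TF)+\sum_{i,a}\lambda_i^a\nabla^2\tilde\psi_i^a\succeq(\gamma-O(\sigma))I\succeq\frac\gamma2I .$$
As in (14), all moments feasible for this retained set have cost at least $c(\hat x)+\frac\gamma4\|x-\hat x\|_E^2$. The unique solution for $T$ is therefore the rank-one matrix of $\hat x$. Minimizing over $T$ shows that $x_\ell\in U$ and $\|x_\ell-x_0\|=O(\sigma)$, which completes the induction.

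By the left inequality in (10), each subproblem relaxes (1), so $c(x_\ell)\le c^*$. By the right inequality, applied at the nearest earlier iterate, $x_\ell$ violates the limits of its retained samples by at most $O(\sigma\delta_\ell^2)$. Apply (15) to this retained set, with $x=x_\ell$ and its true responses. This gives $c(x_\ell)+O(\sigma\delta_\ell^2)\ge c^*$.

*Part 3.* The bound on $\delta_1$ was shown above. For any $\delta>0$, the iterates with $\delta_\ell>\delta$ are pairwise separated by more than $\delta$. Since $U$ is compact, there are finitely many of them, so $\delta_\ell\to0$. Along a convergent subsequence, we may assume that the retained set is constant. Part 2 and continuity then show that the limit is feasible for (1) and has cost $c^*$. ∎

### F. Proof of Corollary 1

By Theorem 2, it suffices to bound the probability that some $x\in\mathcal X$ violates at most $\alpha S$ samples but has violation probability above $\epsilon$. We use the standard argument of [19].

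The violation event is semialgebraic in $(x,\xi)$ on the region $\|D\xi\|\le\mu R$. The associated sets thus have finite Vapnik–Chervonenkis dimension [20], and they induce only polynomially many patterns on $S+S^2$ points.

Draw $S^2$ additional samples. Given a state as above, with probability at least $1/2$ it violates at least $\epsilon S^2-1$ of them. It then violates at least a fraction $\epsilon-1/S$ of the pooled sample.

Condition on the unordered pooled sample, and fix a pattern with this property. For large $S$, Hoeffding's relative entropy bound for sampling without replacement [21] shows that the first $S$ points contain at most $\alpha S$ violations with probability at most
$$\exp\Big(-S\Big[\alpha\log\frac{\alpha}{\epsilon-1/S}+(1-\alpha)\log\frac{1-\alpha}{1-\epsilon+1/S}\Big]\Big)=e^{-rS+O(1)} .$$
A union bound over the patterns proves the claim. ∎
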